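# Sharp approximation factors for least median of squares fits through distinguished points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forcing a least median of squares (LMS) fit through one good data point at most doubles the median residual. We ask what it costs to force a hyperplane in $d$ dimensions through $j$ data points with affinely independent regressors. Let $q=d+1-j$. If one good point is prescribed and the others are chosen as well as possible, the worst-case factor is exactly $2\lceil d/q\rceil$, or $\lceil d/q\rceil$ if the intercept is adjusted afterwards. If all $j$ points are chosen and the intercept is adjusted, it is exactly $\lceil d/(2q)\rceil$. If all are chosen and the intercept is not adjusted, the factor is 2 precisely when $j\le d/2+1$. We determine this last factor exactly outside a specified range of parameters, and to within less than 1 inside that range. It need not be an integer: for five points in seven dimensions it is $8/3$. It follows that exhaustive search over elemental fits, with intercept adjustment, has approximation factor exactly $\lceil d/2\rceil$.

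*Keywords:* Least median of squares regression; Approximation algorithms; Elemental fits; Computational geometry

## 1. Introduction

A simple way to search for a regression hyperplane is to make it pass through some of the data. Suppose that we have $n$ points $p_i=(x_i,y_i)$, with $x_i\in\mathbb R^{d-1}$. A *fit* is an affine function $h$, and its residuals are

$$r_i(h)=y_i-h(x_i).$$

The least median of squares (LMS) estimator [11] minimizes the median of the $|r_i(h)|$. Erickson, Har-Peled and Mount [4] give exact and approximate algorithms for it, whose running times are polynomials in $n$ of degree growing with $d$.

Two ways of passing through the data have been studied. Olson [10] uses a single *distinguished point*, and shows in the plane that any good point can be used at the cost of a factor of 2. (His extension to higher dimensions samples $d-1$ points, but uses them only to confine the slopes.) At the other extreme, the PROGRESS method [7,12] examines *elemental fits*, which pass through $d$ points, and may then adjust the intercept.

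The accuracy of elemental fits has been examined by Hawkins [6], asymptotically by Olive and Hawkins [9], and in terms of a condition measure of the data by Mount et al. [8]. In the worst case, the maximal-volume principle [5] shows that some elemental fit is within a factor of $d+1$ of the optimum. Volume sampling gives the same factor for the sum of squared residuals [1]. In the plane, the best elemental fit is optimal once its intercept is adjusted [14].

We ask how the factor grows with the number $j$ of distinguished points. We know of no earlier treatment of this question for $1<j<d$. The growth is far from linear. Olson's factor of 2 pays for $\lfloor d/2\rfloor+1$ well-chosen points, and for no more, after which the factor rises in steps. At $j=d$ we obtain the exact worst case of exhaustive PROGRESS in every dimension. These results concern the quality of the fits, and we do not claim a faster LMS algorithm.

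The closest geometric results are those of Dobbins [2] and of Dobbins and Frick [3], who write a point of a polytope as the barycenter of points in low-dimensional faces. Our Lemma 4 can be deduced from [3, Theorem 1.1], and products of simplices serve as extremal examples there as they do here. We need only one of the points to lie in a small face, so a vertex count of Shapley–Folkman type [13] replaces their topological argument. The further work lies in using the intercept and in finding lower bounds that survive it.

## 2. LMS problems with several distinguished points

We assume that $d\ge2$ and that the $x_i$ affinely span $\mathbb R^{d-1}$. Fix a rank $m\le n$; the median corresponds to $m=\lfloor n/2\rfloor+1$. Let $\varepsilon(h)$ be the $m$th smallest of the $|r_i(h)|$, and put

$$\varepsilon_{opt}=\min_h\varepsilon(h),\qquad \bar\varepsilon(h)=\min_{t\in\mathbb R}\varepsilon(h+t).$$

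Thus $\bar\varepsilon(h)$ is the error after intercept adjustment. A point is *good* if its absolute residual under some optimal fit is at most $\varepsilon_{opt}$.

A *$j$-point fit* is a fit that passes through $j$ data points whose $x_i$ are affinely independent. Throughout,

$$1\le j\le d,\qquad q=d+1-j.$$

Let $\rho(d,j)$ be the least constant $\rho$ such that every data set, for every $m$, has a $j$-point fit with $\varepsilon(h)\le\rho\,\varepsilon_{opt}$. Let $\tau(d,j)$ be the least such constant when the fit must also pass through an arbitrary prescribed good point. Define $\bar\rho$ and $\bar\tau$ in the same way, with $\bar\varepsilon(h)$ in place of $\varepsilon(h)$. Olson's bound gives $\tau(2,1)\le2$.

No bound is possible with two prescribed points, since two good points can have nearly equal regressors and different responses.

**Proposition 1.** *Write $d=2sq+e$, with integers $s\ge0$ and $1\le e\le 2q$.*

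(a) $\tau(d,j)=2\lceil d/q\rceil$ *and* $\bar\tau(d,j)=\lceil d/q\rceil$.

(b) $\bar\rho(d,j)=\lceil d/(2q)\rceil$.

(c) *If $e\ge q$, then $\rho(d,j)=2s+2$. If $q/2\le e<q$, then $\rho(d,j)=2s+1$. If $e<q/2$, then*

$$2s+\frac{2}{\lceil q/e\rceil}\le\rho(d,j)\le 2s+1.$$

(d) *If $3d\le7q$, then $\rho(d,j)\le 8/3$, with equality if $3d=7q$.*

*The lower bounds are approached by data sets in general position, for every sufficiently large $m$ and every $n\ge m$. In particular, they hold for the median.*

By general position we mean that no $d+1$ points lie on a hyperplane and no $d$ of the $x_i$ are affinely dependent.

The case $s=0$ is the case $j\le d/2+1$. Hence $\rho=2$ and $\bar\rho=1$ precisely in this range. Proposition 1 determines all values of $\rho(d,j)$ for $d\le8$:

| | $j=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $d=2$ | 2 | 2 | | | | | | |
| $d=3$ | 2 | 2 | 4 | | | | | |
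| $d=4$ | 2 | 2 | 2 | 4 | | | | |
| $d=5$ | 2 | 2 | 2 | 3 | 6 | | | |
| $d=6$ | 2 | 2 | 2 | 2 | 4 | 6 | | |
| $d=7$ | 2 | 2 | 2 | 2 | 8/3 | 4 | 8 | |
| $d=8$ | 2 | 2 | 2 | 2 | 2 | 3 | 4 | 8 |

There is also a version that controls each residual separately. It therefore applies to any criterion that is monotone in the absolute residuals, such as least trimmed squares.

**Proposition 2.** *Let $C=\lceil (d+1)/q\rceil$. For every fit $h_0$ there is a $j$-point fit $h$ such that $r_i(h)$ lies between $0$ and $C\,r_i(h_0)$ for every $i$. No smaller constant suffices, even if the residuals are allowed to change sign.*

The upper bounds in both propositions are proved in Section 3, and the lower bounds in Section 4.

## 3. How accurate can the fit be?

We first restate the problem in terms of residual vectors. For a subspace $V\subseteq\mathbb R^G$ and a vector $z\in\mathbb R^G$, let

$$V_z=\{g\in V : g_i=0\text{ whenever }z_i=0\}.$$

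We write $\mathbf 1$ for the all-ones vector.

Let $G$ be a nonempty set of indices of data points, and let $V$ consist of the vectors $(g(x_i))_{i\in G}$ with $g$ affine. Then $\mathbf 1\in V$ and $\dim V\le d$. If $r$ is the residual vector on $G$ of one fit, the residual vectors of all fits form the set $r+V$. We use the following observation.

(∗) *If $z\in r+V$ and $\dim V_z<q$, then some $j$-point fit has residuals $z$ on $G$.*

Indeed, the zeros of $z$ include at least $\dim V-q+1$ points with affinely independent regressors. Choose $d-\dim V$ further data points whose regressors extend an affine basis for those of $G$ to one for $\mathbb R^{d-1}$. The fit can be made to pass through these points without changing it on $G$. This gives at least $d-q+1=j$ points in all.

The upper bounds follow from four lemmas. The first moves several residual vectors at once, keeping their signs and some linear relations among them. We say that $w$ *conforms* to $z$ if, for each $i$, $w_i$ is a nonnegative multiple of $z_i$.

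**Lemma 3.** *Let $V\subseteq\mathbb R^G$ be a subspace, let $z^1,\dots,z^N\in r+V$, and let $(a_{lb})$ be a $k\times N$ matrix, $k\ge1$. Call a tuple $(w^1,\dots,w^N)$ admissible if each $w^b$ lies in $r+V$ and conforms to $z^b$.*

(i) *Some admissible tuple satisfies $\sum_b a_{lb}w^b=\sum_b a_{lb}z^b$ for all $l$, and*

$$\sum_b\dim V_{w^b}\le k\dim V.$$

(ii) *Suppose that $\mathbf 1\in V$, and consider the system*

$$\sum_b a_{lb}w^b=\lambda\mathbf 1\qquad(1\le l\le k).$$

*Suppose that $(z^1,\dots,z^N)$ solves it with $\lambda=\lambda_0$, and that every admissible solution has $\lambda\ge0$. Then some admissible solution has $\lambda\le\lambda_0$ and*

$$\sum_b\dim V_{w^b}\le k\dim V-1.$$

**Proof.** For (ii), the admissible solutions $(w^1,\dots,w^N,\lambda)$ form a nonempty polyhedron. It contains no line, because every coordinate has a sign constraint. Hence $\lambda$ attains its minimum at a vertex. At this vertex, consider the linear map

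$$V_{w^1}\times\dots\times V_{w^N}\times\mathbb R\to V^k,\qquad (g^1,\dots,g^N,t)\mapsto\Big(\sum_b a_{lb}g^b-t\mathbf 1\Big)_{l=1}^k .$$

A small multiple of a vector in its kernel can be added to or subtracted from the vertex without leaving the polyhedron. This is because the equations are preserved and the zero coordinates of the $w^b$ do not move. The map is therefore injective, and comparing dimensions gives the bound.

For (i), take any vertex of the polyhedron of admissible tuples satisfying the equations, and omit $t$. □

**Lemma 4.** *For every subspace $V$, vector $z$ and integer $C\ge1$, there is a vector $w\in z+V$ such that each $w_i$ lies between $0$ and $Cz_i$, and $\dim V_w\le(\dim V_z)/C$.*

**Proof.** Apply Lemma 3(i) to the space $V_z$, with $z^1=\dots=z^C=z$ and the single relation $w^1+\dots+w^C=Cz$. All the $w^b$ conform to $z$, so each $w^b_i$ lies between $0$ and $Cz_i$. Also $(V_z)_{w^b}=V_{w^b}$, since $w^b$ vanishes wherever $z$ does. Choose the $b$ for which this space has least dimension. □

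The next lemma is a form of the classical fact that a minimax fit can be chosen with $d+1$ extreme residuals, on which Stromberg's exact LMS algorithm [15] is based.

**Lemma 5.** *If $\mathbf 1\in V$ and $\|r\|_\infty\le\varepsilon$, then some $z\in r+V$ has all its coordinates in $[0,2\varepsilon]$, or all in $[-2\varepsilon,0]$, and satisfies $\dim V_z\le(\dim V-1)/2$.*

**Proof.** Apply Lemma 3(ii) to $r+\varepsilon\mathbf 1$ and $r-\varepsilon\mathbf 1$, with the relation $w^1-w^2=\lambda\mathbf 1$ and $\lambda_0=2\varepsilon$. An admissible solution has $w^1\ge0\ge w^2$, so $\lambda\ge0$ and both vectors are bounded by $\lambda$. One of the two vectors supplied by the lemma has the required dimension. □

The factor $8/3$ comes from seven vectors tied by three relations.

**Lemma 6.** *If $\mathbf 1\in V$ and $\|r\|_\infty\le\varepsilon$, then some $z\in r+V$ satisfies $\|z\|_\infty\le 8\varepsilon/3$ and $\dim V_z\le(3\dim V-1)/7$.*

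**Proof.** We use vectors $w^1,w^2,w^3,w^4,u,v^1,v^2$, with initial values

$$w^1=w^2=w^3=w^4=r-\tfrac{\varepsilon}{3}\mathbf 1,\qquad u=r-\varepsilon\mathbf 1,\qquad v^1=v^2=r+\varepsilon\mathbf 1,$$

and the relations

$$w^1+w^2+w^3+w^4-4u=\lambda\mathbf 1,$$

$$2v^1-w^1-w^2=\lambda\mathbf 1,\qquad 2v^2-w^3-w^4=\lambda\mathbf 1.$$

The initial values satisfy these with $\lambda_0=8\varepsilon/3$.

Consider one coordinate of an admissible solution, and drop its subscript. We have $u\le0$ and $v^1,v^2\ge0$, and the four $w^b$ are either all nonnegative or all nonpositive.

If the $w^b$ are nonnegative, the first relation reads $\sum_b w^b+4|u|=\lambda$. Thus $\lambda\ge0$, and $|u|$ and $\sum_b w^b$ are at most $\lambda$. The second relation gives $v^1=(\lambda+w^1+w^2)/2\le\lambda$, and likewise $v^2\le\lambda$.

If the $w^b$ are nonpositive, the last two relations read

$$2v^1+|w^1|+|w^2|=\lambda=2v^2+|w^3|+|w^4|.$$

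Thus $\lambda\ge0$, and these six numbers are at most $\lambda$ in absolute value. The first relation gives $4|u|=\lambda+\sum_b|w^b|\le3\lambda$.

In both cases all seven numbers are bounded by $\lambda$. Lemma 3(ii) supplies a solution with $\lambda\le8\varepsilon/3$ whose seven dimensions sum to at most $3\dim V-1$. Choose the vector for which the dimension is least. □

**Proof of the upper bounds.** For Proposition 2, let $G$ contain all the points and apply Lemma 4 to the residual vector of $h_0$. Since $d/C<q$, observation (∗) applies.

For Proposition 1, fix an optimal fit and put $\varepsilon=\varepsilon_{opt}$. Let $G$ index the points with absolute residual at most $\varepsilon$, and let $r$ be the residual vector on $G$. In (a), choose the optimal fit so that $G$ includes the prescribed point $p_k$. Since $|G|\ge m$, it suffices to bound the residuals on $G$ and to apply (∗).

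(a) Let $z=r-r_k\mathbf 1$. Its coordinates lie in an interval $I$ of length $2\varepsilon$ that contains $0$. Since $z_k=0$, we have $\mathbf 1\notin V_z$, so $\dim V_z\le d-1$. Lemma 4 with $C=\lceil d/q\rceil$ gives a vector $w$ with $w_k=0$, with coordinates in $CI$, and with $\dim V_w\le(d-1)/C<q$. The resulting fit has $\varepsilon(h)\le2C\varepsilon$. Shifting it by the midpoint of $CI$ shows that $\bar\varepsilon(h)\le C\varepsilon$.

(b) Take $z$ from Lemma 5, and apply Lemma 4 with $C=\lceil d/(2q)\rceil=s+1$. Then $\dim V_w\le(d-1)/(2C)<q$. The coordinates of $w$ have one sign and are at most $2C\varepsilon$ in absolute value, so $\bar\varepsilon(h)\le C\varepsilon$.

(c) The fit in (b) shows that $\rho\le2s+2$. If $e<q$, then $d<(2s+1)q$, and Lemma 4 with $z=r$ and $C=2s+1$ shows that $\rho\le2s+1$.

(d) If $3d\le7q$, then $(3d-1)/7<q$, and Lemma 6 applies. □

These proofs do not use the optimality of the starting fit. Any fit $h_0$ can be converted in this way, with $\varepsilon(h_0)$ in place of $\varepsilon_{opt}$. For rational data the conversion takes time polynomial in the input size, including $d$, since it requires vertices of at most two linear programs of polynomial size.

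## 4. Are the factors tight?

We first show that it is enough to construct suitable spaces of residual vectors. Outliers and general position can be added afterwards.

**Lemma 7.** *Let $V\subseteq\mathbb R^K$ be a subspace with $\mathbf 1\in V$ and $\dim V\le d$. Let $r\in[-1,1]^K$ and $\gamma>0$, and let $Z$ be the set of $z\in r+V$ with $\dim V_z<q$.*

(i) *If $\|z\|_\infty\ge\gamma$ for all $z\in Z$, then $\rho(d,j)\ge\gamma$.*

(ii) *If $j\ge2$ and $\max_i z_i-\min_i z_i\ge2\gamma$ for all $z\in Z$, then $\bar\rho(d,j)\ge\gamma$.*

*If the hypothesis is assumed only for those $z\in Z$ that vanish at a fixed index $k$, the same conclusions hold for $\tau$ and $\bar\tau$, respectively. Each bound is approached by data sets in general position, for all sufficiently large $m$ and all $n\ge m$.*

**Proof.** Replacing $V$ by $V\oplus\mathbb R^{d-\dim V}$ and padding $r$ with zeros preserves the hypotheses. So assume that $\dim V=d$. Choose a basis $\mathbf 1,g^1,\dots,g^{d-1}$ of $V$, and form the points $((g^1_i,\dots,g^{d-1}_i),r_i)$ for $i\in K$. Their residual vectors are exactly the vectors of $r+V$.

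Repeat points until there are $m\ge2d$ of them, and call these the *inner points*. In the prescribed case, mark one copy of point $k$. Fix $0<\gamma'<\gamma$ and $0<\eta<1$.

*Perturbing the inner points.* Call a configuration of $m$ points *solvable* if some fit has all absolute residuals at most $\gamma'$ and gives $j$ of the points the same residual. In case (i) this common residual must be zero. In the prescribed case the $j$ points must include the marked point. Call the configuration *properly solvable* if, in addition, these $j$ points have affinely independent regressors. By hypothesis, the inner points are not properly solvable.

The inner regressors span $\mathbb R^{d-1}$. Hence, for all configurations near the inner points, the fits with absolute residuals at most $\gamma'$ lie in one compact set. It follows that a limit of such solvable configurations is solvable. A limit of properly solvable ones is properly solvable if the regressors are held fixed.

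Perturb the responses slightly and generically. The configuration is still not properly solvable. By genericity, points on a common non-vertical hyperplane now have affinely independent regressors, so it is not solvable either. A further small perturbation of all coordinates gives an unsolvable configuration in general position, with $|y_i|\le1+\eta$.

*Adding outliers.* Add $n-m$ points $(x_i,M\theta_i)$, where the $x_i$ and $\theta_i$ are generic and $M$ is large. The whole set is then in general position.

Consider any $m$ points that include an outlier. Give the inner points among them height $0$ and the outliers height $\theta_i$. No affine function matches these heights. If there are at least $d$ inner points, the function would have to be zero. Otherwise there are at least $d+1$ outliers, whose heights are generic. Therefore every fit has a residual of order at least $M$ on these $m$ points.

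So, for large $M$, if $\varepsilon(f)\le\gamma+2$, then the points with absolute residual at most $\varepsilon(f)$ are exactly the inner points. Since $\varepsilon_{opt}\le1+\eta$, all inner points are good.

Suppose that $h$ is a $j$-point fit, passing through the marked point if there is one. Suppose also that $\varepsilon(f)\le\gamma'$, where $f=h$ in case (i) and $f=h+t$ in case (ii). In case (i), the points on $h$ have residual zero and so are inner points. In case (ii), $f$ lies in a compact set that does not depend on $M$. For large $M$, the residual of an outlier under $f$ therefore differs from that of every other point. Since $j\ge2$, the points on $h$ are again inner points.

In both cases the inner configuration is solvable, which is a contradiction. The factor for this data set is thus at least $\gamma'/(1+\eta)$. Let $\gamma'\to\gamma$ and $\eta\to0$. □

Our examples are built from blocks. A *block* is a set $B$ of coordinates with signs $\sigma_i=\pm1$, and its space is

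$$S(B)=\Big\{g\in\mathbb R^B:\sum_{i\in B}\sigma_ig_i=0\Big\}.$$

The signs are positive unless stated otherwise. Suppose that $V$ contains the spaces of some disjoint blocks, and that $z$ has $n_B$ nonzero coordinates in the block $B$. The vectors of $S(B)$ supported on those coordinates belong to $V_z$, so

$$\dim V_z\ \ge\ \sum_B\max(n_B-1,0).\tag{1}$$

**Proof of the lower bounds.** For $j=1$, the claimed values of $\bar\rho$ and $\bar\tau$ are 1, and these lower bounds are trivial. In all other cases we use Lemma 7.

(a) Let $a=\lceil d/q\rceil$. Take one index $k$ with $r_k=-1$, and $q$ blocks of size $a$ on which $r=1$. Let $V$ be spanned by $\mathbf 1$ and the block spaces, so that $\dim V=1+q(a-1)\le d$.

If $z\in r+V$ and $z_k=0$, then $z$ sums to $2a$ on each block. If also $\dim V_z<q$, then by (1) some block has only one nonzero coordinate. Thus $z$ takes both of the values $0$ and $2a$. This gives $\tau\ge2a$ and $\bar\tau\ge a$.

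(b) Let $a=\lceil d/(2q)\rceil$. Take $q$ blocks of size $a$ on which $r=1$, and $q$ more on which $r=-1$. Let $V$ be spanned by $\mathbf 1$ and the block spaces, so that $\dim V=1+2q(a-1)\le d$.

For each $z\in r+V$ there is a number $c$ such that $z$ sums to $a(c+1)$ on each block of the first kind and to $a(c-1)$ on each block of the second. If $\dim V_z<q$, then by (1) some block of each kind has at most one nonzero coordinate. Thus $z$ takes both of the values $a(c+1)$ and $a(c-1)$, which differ by $2a$. This gives $\bar\rho\ge a$.

(c) Let $u=\min(e,q)$ and $t=\lceil q/e\rceil$. Write $q=t_1+\dots+t_u$ with integers $1\le t_b\le t$. Let block $B_b$ have $2(st_b+1)$ coordinates, half with $r_i=\sigma_i=1$ and half with $r_i=\sigma_i=-1$. Let $V$ be the sum of the block spaces. The signs are balanced, so $\mathbf 1\in V$, and

$$\dim V=\sum_b(2st_b+1)=2sq+u\le d.$$

Every $z\in r+V$ satisfies $\sum_{i\in B_b}\sigma_iz_i=2(st_b+1)$. If $\dim V_z<q$, then by (1) some block $B_b$ has at most $t_b$ nonzero coordinates. Hence

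$$\|z\|_\infty\ge\frac{2(st_b+1)}{t_b}\ge2s+\frac2t .$$

We have $t=1$ when $e\ge q$, and $t=2$ when $q/2\le e<q$. This gives all three lower bounds in (c).

(d) If $3d=7q$, then $s=1$ and $e=q/3$, so the bound just proved is $8/3$.

Finally, consider Proposition 2, where $C\ge2$ and $q(C-1)\le d$. Let $V$ be the sum of the spaces of $q$ blocks of size $C$ and of $d-q(C-1)$ unconstrained coordinates. Let $r=\mathbf 1$. If $z\in r+V$ and $\|z\|_\infty<C$, then every block has at least two nonzero coordinates, so $\dim V_z\ge q$.

The space $V$ contains a vector with no zero coordinate. Divide all vectors by it, coordinate by coordinate. This changes neither the zero sets nor the ratios $z_i/r_i$, and it gives a $d$-dimensional space containing $\mathbf 1$. As in Lemma 7, this space and the rescaled $r$ come from a data set. For that data set and $h_0=0$, no $j$-point fit has $|r_i(h)|<C|r_i(h_0)|$ for all $i$. □

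## 5. Elemental fits and slabs

Taking $j=d$, so that $q=1$, gives the exact worst-case behavior of exhaustive elemental search.

**Corollary 8.** *The best elemental fit approximates the optimal median residual within a factor of $2\lceil d/2\rceil$, or $\lceil d/2\rceil$ with intercept adjustment. If only the elemental fits through a prescribed good point are examined, the factors are $2d$ and $d$. None of the four factors can be improved, even in general position.*

In particular, the maximal-volume bound $d+1$ is sharp for odd $d$ and is not sharp for even $d$. Adjusting the intercept halves the worst-case factor in every dimension.

The second half of the corollary combines with Olson's sampling of distinguished points. A random point is good with probability greater than $1/2$. Hence $\lceil\log_2(1/\delta)\rceil\binom{n-1}{d-1}$ elemental fits, with intercept adjustment, achieve the factor $d$ with probability at least $1-\delta$.

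Part (b) of Proposition 1 also has a purely geometric form.

**Corollary 9.** *Let $P\subset\mathbb R^d$ be a $d$-dimensional polytope of minimum Euclidean width $\omega$. Some supporting hyperplane meets $P$ in a face of dimension at least $j-1$ and has a normal direction in which the width of $P$ is at most $\lceil d/(2q)\rceil\,\omega$. The constant is best possible. In particular, the width in some facet direction is at most $\lceil d/2\rceil\,\omega$.*

**Proof.** Make a direction of minimum width vertical, take the vertices as the data, and let $m=n$. Then $\varepsilon_{opt}=\omega/2$. The proof of (b) gives a $j$-point fit whose residuals have one sign and are at most $\lceil d/(2q)\rceil\,\omega$ in absolute value. Its graph is a supporting hyperplane, and Euclidean distances to it are no larger than vertical ones.

For sharpness, take the examples for (b) with $n=m$, and multiply the responses by $\mu\to0$. Since the regressors span $\mathbb R^{d-1}$, any direction in which the convex hull has width $O(\mu)$ tends to the vertical. In such directions the ratio of Euclidean to vertical width tends to 1, so the lower bound carries over. □

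## 6. Summary

We have measured the cost of forcing an LMS fit through $j$ data points in $d$ dimensions. The worst-case factor is determined for all $d$ and $j$ in three settings: when one good point is prescribed, when the intercept is adjusted, and when every residual must be controlled separately. With freely chosen points and no adjustment, a factor of 2 allows exactly $\lfloor d/2\rfloor+1$ points. The upper bounds come from counting dimensions at a vertex of a linear program that moves several fits at once.

One range remains open. When $d=2sq+e$ with $s\ge1$ and $1\le e<q/2$, we have determined $\rho(d,j)$ only for $3d=7q$. In the other cases of this range, our bounds differ by less than 1. The smallest such case is $5/2\le\rho(9,6)\le8/3$.

## References

[1] M. Dereziński and M.K. Warmuth, Reverse iterative volume sampling for linear regression, *J. Mach. Learn. Res.* 19 (23) (2018) 1–39.

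[2] M.G. Dobbins, A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces, *Invent. Math.* 199 (1) (2015) 287–292.

[3] M.G. Dobbins and F. Frick, Barycenters of points in polytope skeleta, arXiv:1809.01613, 2018.

[4] J. Erickson, S. Har-Peled and D.M. Mount, On the least median square problem, *Discrete Comput. Geom.* 36 (2006) 593–607.

[5] S.A. Goreinov and E.E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, *Contemp. Math.* 280 (2001) 47–51.

[6] D.M. Hawkins, The accuracy of elemental set approximations for regression, *J. Amer. Statist. Assoc.* 88 (1993) 580–589.

[7] A. Leroy and P.J. Rousseeuw, PROGRESS: A program for robust regression, Research Rept. 201, Centrum voor Statistiek en Operationeel Onderzoek, University of Brussels, 1984.

[8] D.M. Mount, N.S. Netanyahu, C.D. Piatko, A.Y. Wu and R. Silverman, A practical approximation algorithm for the LTS estimator, *Comput. Statist. Data Anal.* 99 (2016) 148–170.

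[9] D.J. Olive and D.M. Hawkins, Behavior of elemental sets in regression, *Statist. Probab. Lett.* 77 (6) (2007) 621–624.

[10] C.F. Olson, An approximation algorithm for least median of squares regression, *Inform. Process. Lett.* 63 (1997) 237–241.

[11] P.J. Rousseeuw, Least median of squares regression, *J. Amer. Statist. Assoc.* 79 (388) (1984) 871–880.

[12] P.J. Rousseeuw and M. Hubert, Recent developments in PROGRESS, in: Y. Dodge, ed., *$L_1$-Statistical Procedures and Related Topics*, IMS Lecture Notes–Monograph Series 31 (1997) 201–214.

[13] R.M. Starr, Quasi-equilibria in markets with non-convex preferences, *Econometrica* 37 (1) (1969) 25–38.

[14] J.M. Steele and W.L. Steiger, Algorithms and complexity for least median of squares regression, *Discrete Appl. Math.* 14 (1986) 93–100.

[15] A.J. Stromberg, Computing the exact least median of squares estimate and stability diagnostics in multiple linear regression, *SIAM J. Sci. Comput.* 14 (6) (1993) 1289–1299.
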